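# The Price of Battle: Sharp Dependence of Battling-Bandit Regret on the Subset Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Battling-Bandits* under the *pairwise-subset choice model* with a Condorcet winner, where a learner plays $k$ of $n$ arms in each round and observes only the winner. Saha and Gopalan proved that the optimal regret is $\Theta(n\ln T)$ for every $k$, with a lower bound inherited from the dueling case $k=2$. We show that this lower bound is not tight on any instance once $k\ge3$, and we find the best possible comparison between the two problems. Let $C_k(\mathbf Q)$ be the optimal coefficient of $\ln T$ on the preference matrix $\mathbf Q$. We prove that $C_k(\mathbf Q)$ is strictly increasing in $k$ and that
$$\lambda_kC_2(\mathbf Q)\le C_k(\mathbf Q)\le\Lambda_kC_2(\mathbf Q),$$
with explicit constants $\lambda_k\to2\ln2\approx1.39$ and $\Lambda_k\to\ln2/\mathrm{kl}(\frac14,\frac12)\approx5.30$. Neither constant can be improved for any $k$. We also determine the exact worst-case suboptimality of the *Battling-Duel* reduction, and evaluate $C_k(\mathbf Q)$ on a class of matrices that contains the *linear-subset choice model*.

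## 1 INTRODUCTION

*Battling-Bandits*, introduced by Saha and Gopalan [11], extend dueling bandits by letting $k\ge2$ arms compete in each round. A basic question is how the regret depends on $k$. The main result of [11] answers it up to constant factors through two reductions. The first, *Battling-Duel*, fills the $k$ positions with copies of two arms chosen by a dueling algorithm and gives regret $O(n\ln T)$. The second simulates a battle by one random duel. It shows that the dueling lower bound $C^{DB}(\mathbf Q)\ln T$ of [8] holds for every $k$.

Thus larger subsets do not help. The reductions do not say whether larger subsets always hurt, or by how much. A battle hides the loser of the underlying duel, which destroys information. On the other hand, it can test several arms at once, and its composition can be tuned in many ways. This paper determines the exact range of the net effect.

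### Related Work

The closest work is [11], whose Theorem 8, Theorem 10 and Corollary 11 we sharpen. For $k=2$, Komiyama et al. [8] identified the optimal constant $C^{DB}(\mathbf Q)$ and attained it for a known horizon. Akash, Gajane and Singh [2] combined the two-arm reduction with the dueling algorithm of [10]. They obtain regret $O(\sum_i\Delta_i^{-1}\ln T)$ for every $k$, where the $\Delta_i$ are the gaps, together with an adversarial guarantee. Gajane [6] treats Borda regret in the same choice model. The lower bounds of [2, 6] rest on the simulation of [11] and do not grow with $k$. Winner feedback under other choice models is studied in [1, 12].

A second line of work expresses the optimal coefficient of $\ln T$ in a structured bandit problem as the value of an optimization problem, and attains this value. It goes back to Graves and Lai [7]; see also [3, 5, 9]. We use this characterization as a tool and claim no novelty for it. For battles it has $n^k$ variables and infinitely many constraints, and it gives no comparison between different $k$ by itself.

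### Proposed Work

The main difficulty is the lower bound. The information that a battle carries about one pair of arms depends on how those arms fare against all the others in the battle. We assign an *efficiency* to each pair of positions and prove a sharp bound on the total efficiency of the pairs that contain any one position. The alternative matrices we test against are those of [8], and the balanced sets in our upper bound are those of [11].

**Contributions.** Let $k_-=\lfloor k/2\rfloor$, $k_+=\lceil k/2\rceil$ and $g(d)=\mathrm{kl}(\frac{1+d}2,\frac12)/\ln2$, where $\mathrm{kl}$ is the Bernoulli divergence. Define
$$\Gamma_k=\sum_{j=1}^{k-1}2j\ln\frac{2j}{2j-1},\qquad\lambda_k=\frac{2(k-1)\ln2}{\Gamma_k},\qquad\Lambda_k=\frac{k}{k_-\,g\big(\frac{k_+}{k-1}\big)+k_+\,g\big(\frac{k_-}{k-1}\big)}.$$

1. A single algorithm has regret at most $(\Lambda_k+o(1))C^{DB}(\mathbf Q)\ln T$ on every instance (Section 3).
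2. Every consistent algorithm has regret at least $(\lambda_k-o(1))C^{DB}(\mathbf Q)\ln T$ on every instance. Here $\lambda_k>1$ for all $k\ge3$ (Section 4).
3. Both factors are best possible for every $k$. As a consequence we obtain the exact worst-case factor lost by *Battling-Duel*, which tends to about $3.82$ (Sections 5.1 and 5.2).
4. On every instance, the optimal constant is strictly increasing in $k$. We evaluate it when the Condorcet winner is the strongest opponent of each arm (Section 5.3).

**Organization:** Section 2 fixes the model and notation. Sections 3 and 4 give the upper and lower bounds. Section 5 proves their tightness and studies the effect of $k$, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 PROBLEM SETUP

There are $n\ge2$ arms. In round $t$ the learner plays $S_t\in[n]^k$, with repetitions allowed, and observes a winning position in $[k]$. Throughout, $N=k-1$.

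### 2.1 Subset Choice Model

A preference matrix $\mathbf Q\in[0,1]^{n\times n}$ satisfies $Q_{i,j}+Q_{j,i}=1$. Arm $j$ *beats* arm $i$ if the margin $d_{j,i}=2Q_{j,i}-1$ is positive. An *instance* is a preference matrix with a Condorcet winner $a^*$, that is, an arm that beats all others.

The *score* of position $p$ in $S$ is $s_p=2\sum_{q\ne p}Q_{S(p),S(q)}$. The scores sum to $kN$. In the pairwise-subset choice model, position $p$ wins with probability $P^{\mathbf Q}_S(p)=s_p/(kN)$. The linear-subset choice model is the case $Q_{i,j}=(1+\theta_i-\theta_j)/2$.

Write $\mathrm{KL}_S(\mathbf Q,\mathbf Q')=\mathrm{KL}(P_S^{\mathbf Q}\|P_S^{\mathbf Q'})$ and $\varphi(u)=(1+u)\ln(1+u)-u$. If $s'_p$ are the scores under $\mathbf Q'$, then
$$kN\,\mathrm{KL}_S(\mathbf Q,\mathbf Q')=\sum_{p:\,s_p\ne s_p'}s'_p\,\varphi\Big(\frac{s_p-s_p'}{s_p'}\Big).\tag{1}$$
For fixed $b$, the map $y\mapsto y\varphi(b/y)$ is convex and nonincreasing.

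With $\pi_j=\frac1{(j+1)(j+2)}$ and $u\in[0,1]$,
$$\varphi(-u)=\sum_{j\ge0}\pi_ju^{j+2},\qquad g(u)=\frac{\varphi(u)+\varphi(-u)}{2\ln2}=\sum_{j\text{ even}}\frac{\pi_j}{\ln2}u^{j+2}.\tag{2}$$
In both series the coefficients sum to one. For $t,u\in[0,1]$ we have
$$\varphi(-tu)\le t^2\varphi(-u),\quad\varphi(u)\le\tfrac{u^2}2\le g(u)\ln2\le\varphi(-u),\quad g(u)\le u^2,\quad g(tu)\ge g(t)g(u).\tag{3}$$
The last inequality is Chebyshev's association inequality, since $t^{j+2}$ and $u^{j+2}$ are both nonincreasing in $j$.

### 2.2 Measuring performance – Regret

Let $\Delta_i=Q_{a^*,i}-\frac12$, $r(S)=\frac1k\sum_p\Delta_{S(p)}$ and $R_T=\sum_{t\le T}r(S_t)$. An algorithm is *consistent* if $\mathbf E[R_T]=o(T^a)$ for every $a>0$ and every instance. The dueling constant of [8] is
$$C^{DB}(\mathbf Q)=\sum_{i\ne a^*}c_i,\qquad c_i=\min_{j\text{ beats }i}\frac{\Delta_i+\Delta_j}{2\ln2\cdot g(d_{j,i})}.$$

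Let $H_i$ be the compact convex set of preference matrices $\mathbf Q'$ with $Q'_{i,j}\ge\frac12$ for all $j$. Call a vector of nonnegative weights $w=(w_S)_{S\in[n]^k}$ *feasible* if
$$\sum_Sw_S\,\mathrm{KL}_S(\mathbf Q,\mathbf Q')\ge1\quad\text{for all }i\ne a^*\text{ and }\mathbf Q'\in H_i,\tag{4}$$
where $0\cdot\infty=0$. The Graves–Lai constant $C_k(\mathbf Q)$ is the least *cost* $\sum_Sw_Sr(S)$ of a feasible vector.

Let $H_i^\circ$ be the set of instances with winner $i$ and all entries in $(0,1)$. It suffices to impose (4) on $H_i^\circ$: mix $\mathbf Q'$ with a vanishing amount of a fixed member of $H_i^\circ$ and use the convexity of KL. Hence the feasible set is closed. The proof of Theorem 2 shows that it is nonempty. The battle $S^*=(a^*,\dots,a^*)$ carries no information, and every other battle has positive cost. So the minimum is attained and is positive.

## 3 PROPOSED ALGORITHM

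*Battling-Verify* follows the estimate, test and commit pattern of [5, 9], repeated in phases so that no horizon is needed. It enumerates $[n]^k$, and we make no claim of computational efficiency. For an arm $a$, weights $w$ and a family $\mu=(\mu_S)$ of distributions on $[k]$, put
$$I(a,w,\mu)=\min_{i\ne a}\ \min_{\mathbf Q'\in H_i}\sum_Sw_S\,\mathrm{KL}(\mu_S\|P_S^{\mathbf Q'}).$$

**Algorithm 1 Battling-Verify**

Set $K_a=0$ for all arms $a$. In phase $\ell=1,2,\dots$, let $m_\ell=\lceil\sqrt\ell\rceil$ and $\epsilon_\ell=\ell^{-1/8}$, and perform the following steps. Steps 1–3 use only the observations of the current phase.

1. For each $i<j$, play $(i,j,\dots,j)$ for $m_\ell$ rounds. Let $\hat Q_{i,j}$ be $k/2$ times the winning frequency of position 1, capped at 1. This defines a preference matrix $\hat{\mathbf Q}$. If it has no Condorcet winner, go to step 4. Otherwise call the winner $\hat a$.
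2. Let $\mathcal B$ be the set of families $\mu$ within $\epsilon_\ell$ of $P^{\hat{\mathbf Q}}$ in the maximum norm. Call $\nu\in\{m_\ell,\dots,\ell^2\}^{[n]^k}$ *admissible* if $I(\hat a,\nu,\mu)\ge\ell+kn^k\ln(\ell^2+1)$ for all $\mu\in\mathcal B$. If no vector is admissible, go to step 4. Otherwise choose an admissible $\nu$ of least cost under $\hat{\mathbf Q}$.
3. Play each $S$ for $\nu_S$ rounds. If the empirical distributions of these rounds form a family in $\mathcal B$, add $\ell$ to $K_{\hat a}$.
4. While the current round $t$ satisfies $t\le\exp(K_a-\ell)$ for some $a$, play $(a,\dots,a)$ for such an $a$.

The next lemma is the Graves–Lai characterization for this model. Appendix A gives a proof, so that no regularity assumptions on $\mathbf Q$ are needed.

**Lemma 1.** *On every instance, any consistent algorithm satisfies $\liminf_T\mathbf E[R_T]/\ln T\ge C_k(\mathbf Q)$, and Battling-Verify satisfies $\lim_T\mathbf E[R_T]/\ln T=C_k(\mathbf Q)$.*

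**Theorem 2 (Battling-Verify Regret).** *For every $k\ge2$ and every instance,*
$$\lim_{T\to\infty}\frac{\mathbf E[R_T]}{\ln T}=C_k(\mathbf Q)\le\Lambda_k\,C^{DB}(\mathbf Q).$$

*Proof.* Let $j$ beat $i$ with margin $d$. Let $S$ consist of $u$ copies of $i$ and $v=k-u$ copies of $j$, where $1\le u\le N$. A copy of $i$ wins with probability $\frac uk(1-\frac{vd}N)$ under $\mathbf Q$, and with probability at least $\frac uk$ under any $\mathbf Q'\in H_i$. By data processing,
$$k\,\mathrm{KL}_S(\mathbf Q,\mathbf Q')\ge u\,\varphi(-vd/N)+v\,\varphi(ud/N).\tag{5}$$

For each $i\ne a^*$, take $j$ attaining $c_i$. Add weight $\Lambda_k/(2\ln2\cdot g(d))$ to the battle with $u=k_-$, and the same weight to the battle with $u=k_+$. These two weights cost $\Lambda_kc_i$ in total. By (5), (2) and (3), they contribute to (4) at least
$$\frac{\Lambda_k}{k\,g(d)}\Big[k_-\,g\Big(\frac{k_+d}N\Big)+k_+\,g\Big(\frac{k_-d}N\Big)\Big]\ge1$$
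for every $\mathbf Q'\in H_i$. Summing over $i$ and applying Lemma 1 proves the claim. □

## 4 REGRET LOWER BOUND

For $i\ne a^*$, let $\mathbf Q^i\in H_i$ be obtained from $\mathbf Q$ by setting $Q_{i,j}=Q_{j,i}=\frac12$ for every $j$ that beats $i$. The simulation argument of [11] gives the following inequality with $1$ in place of $\lambda_k$.

**Theorem 3 (Information in one battle).** *For every $k\ge2$, every instance and every $S\in[n]^k$,*
$$r(S)\ge\lambda_k\sum_{i\ne a^*}c_i\,\mathrm{KL}_S(\mathbf Q,\mathbf Q^i).$$

*Proof.* We index gaps and margins by positions, so that $\Delta_p=\Delta_{S(p)}$ and $d_{qp}=d_{S(q),S(p)}$. Write $q\to p$ if $S(q)$ beats $S(p)$. Let $m_p$ be the multiplicity of $S(p)$ in $S$, let $L_p=|\{q:q\to p\}|$, and let $\rho_p=L_p/N$.

For $q\to p$, let $\sigma_{qp}$ be the score of $q$ under $\mathbf Q^{S(p)}$. Each copy of $S(p)$ contributes 1 to this score, so $\theta_{qp}:=m_p/\sigma_{qp}$ lies in $(0,1]$. For $d,\rho,\theta\in(0,1]$, define
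$$U(d;\rho,\theta)=\frac{\varphi(-\rho d)}\rho+\frac{\varphi(\theta d)}\theta=\int_0^d\ln\frac{1+\theta y}{1-\rho y}\,dy.$$

Apply (1) with $\mathbf Q'=\mathbf Q^i$. Only the copies of $i$ and the positions that beat them change score. A copy $p$ has $s'_p\ge N$ and $s_p=s_p'-\sum_{q\to p}d_{qp}$. By monotonicity and Jensen's inequality, its term is at most
$$N\varphi\Big(-\frac1N\sum_{q\to p}d_{qp}\Big)\le\sum_{q\to p}\frac{\varphi(-\rho_pd_{qp})}{\rho_p}.$$
The term of a position $q\to p$ is $m_p\,\varphi(\theta_{qp}d_{qp})/\theta_{qp}$, which we split equally among the $m_p$ copies of $i$. Therefore
$$kN\,\mathrm{KL}_S(\mathbf Q,\mathbf Q^i)\le\sum_{p:\,S(p)=i}\ \sum_{q\to p}U(d_{qp};\rho_p,\theta_{qp}).\tag{6}$$

For $q\to p$, define the *efficiency* $\eta_{pq}=\eta_{qp}=U(d_{qp};\rho_p,\theta_{qp})/g(d_{qp})$. Set $\eta_{pq}=0$ if neither position beats the other. The key estimate is the following, proved in Appendix B.

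**Lemma 4.** *Every position $p$ satisfies $\sum_{q\ne p}\eta_{pq}\le\Gamma_k$.*

For $q\to p$, the definition of $c_i$ gives $c_{S(p)}\,g(d_{qp})\le(\Delta_p+\Delta_q)/(2\ln2)$. Combining this with (6) and Lemma 4,
$$kN\sum_{i\ne a^*}c_i\,\mathrm{KL}_S(\mathbf Q,\mathbf Q^i)\le\sum_{p<q}\eta_{pq}\frac{\Delta_p+\Delta_q}{2\ln2}=\sum_p\frac{\Delta_p}{2\ln2}\sum_{q\ne p}\eta_{pq}\le\frac{k\,\Gamma_k\,r(S)}{2\ln2}.\qquad\square$$

**Corollary 5.** *On every instance, any consistent algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathbf E[R_T]}{\ln T}\ge C_k(\mathbf Q)\ge\lambda_k\,C^{DB}(\mathbf Q).$$

*Proof.* Sum Theorem 3 against feasible weights, use (4) with $\mathbf Q'=\mathbf Q^i$, and apply Lemma 1. □

**Remark 1.** Since $\lambda_2=\Lambda_2=1$, we have $C_2=C^{DB}$. The summands of $\Gamma_k$ decrease strictly to 1, so $\lambda_k$ increases strictly to $2\ln2$.

**Remark 2.** The gain also holds at finite horizons. By the chain rule, every algorithm satisfies $\mathbf E[R_T]\ge\lambda_k\sum_{i\ne a^*}c_i\,\mathrm{KL}(\mathbb P^T_{\mathbf Q}\|\mathbb P^T_{\mathbf Q^i})$ for every $T$, where $\mathbb P^T$ is the law of the first $T$ rounds.

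## 5 TIGHTNESS OF THE BOUNDS

In this section, infima and suprema range over all instances with any number of arms.

### 5.1 Instances with the smallest price

**Theorem 6.** *For every $k\ge3$, $\inf_{\mathbf Q}C_k(\mathbf Q)/C_2(\mathbf Q)=\lambda_k$. The infimum is approached with $n=k+2$ arms.*

*Proof.* Take the winner $a^*$, an arm $b$ with gap $\frac12$, and *helpers* $0,1,\dots,N$ with gap $\epsilon$. Every helper beats $b$ with probability one. Between two helpers, the larger label wins with probability one, except that $0$ beats $N$ with probability one. Since $N\ge2$, every helper is beaten by another helper. Also $C_2(\mathbf Q)\ge c_b\ge1/(4\ln2)$.

Fix $\tau\in(0,\frac12)$ so small that
$$\Gamma(\tau):=\sum_{j=1}^N2j\ln\frac{2j}{2j-1+2N\tau}>0.$$
Put weight $kN/\Gamma(\tau)$ on $S_0=(b,1,\dots,N)$. Whenever helper $l$ beats helper $j$, put weight $k/(2\tau)$ on $(j,l,\dots,l)$. We check (4) in two cases.

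Suppose $Q'_{j,l}\ge\tau$ for one such pair. Position 1 of $(j,l,\dots,l)$ never wins under $\mathbf Q$, so this battle has divergence at least $-\ln(1-2\tau/k)\ge2\tau/k$, and (4) holds. This covers $H_j$ for every helper $j$.

Otherwise $\mathbf Q'\in H_b$ and all these entries are below $\tau$. In $S_0$ under $\mathbf Q$, arm $b$ has score 0 and helper $j$ has score $2j$. Under $\mathbf Q'$, helper $j$ has score at most $1+2(j-1)+2N\tau$. So $\mathrm{KL}_{S_0}(\mathbf Q,\mathbf Q')\ge\Gamma(\tau)/(kN)$, and (4) holds again.

Consequently
$$C_k(\mathbf Q)\le\frac{N(\frac12+N\epsilon)}{\Gamma(\tau)}+\binom k2\frac{k\epsilon}{2\tau}.$$
As $\epsilon\to0$ and then $\tau\to0$, the right side tends to $N/(2\Gamma_k)=\lambda_k/(4\ln2)$. Corollary 5 gives the reverse inequality. □

By [11, Theorem 8], the black box in *Battling-Duel* sees all margins divided by $\kappa$, and the expected battling regret is $\kappa$ times the expected regret of the black box. Here $\kappa=2(k-1)/k$ for even $k$ and $\kappa=2k/(k+1)$ for odd $k$. With an asymptotically optimal black box, the coefficient of $\ln T$ is therefore
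$$C_k^{BD}(\mathbf Q)=\sum_{i\ne a^*}\ \min_{j\text{ beats }i}\frac{\Delta_i+\Delta_j}{2\ln2\cdot g(d_{j,i}/\kappa)}.$$

**Corollary 7 (Exact suboptimality of Battling-Duel).** *For every $k\ge3$,*
$$\sup_{\mathbf Q}\frac{C_k^{BD}(\mathbf Q)}{C_k(\mathbf Q)}=\frac1{\lambda_k\,g(1/\kappa)}.$$

*Proof.* By (3) and Corollary 5, $C_k^{BD}\le C_2/g(1/\kappa)\le C_k/(\lambda_kg(1/\kappa))$. On the instances of Theorem 6, arm $b$ alone contributes at least $1/(4\ln2\cdot g(1/\kappa))$ to $C_k^{BD}$, while $C_k\to\lambda_k/(4\ln2)$. □

### 5.2 Instances with the largest price

**Theorem 8.** *For every $k\ge3$, $\sup_{\mathbf Q}C_k(\mathbf Q)/C_2(\mathbf Q)=\Lambda_k$.*

The proof uses a bound on $J(u,v)=u\varphi(-v/N)+v\varphi(u/N)$, established in Appendix C.

**Lemma 9.** *For $k\ge3$ there are $\alpha,\beta\ge0$ with $\alpha+\beta=2\ln2/\Lambda_k$ such that $J(u,v)\le\alpha u+\beta v$ for all integers $u\ge1$, $v\ge0$ with $u+v\le k$.*

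*Proof of Theorem 8.* Fix $\tau>0$. Take the winner $a^*$, a *hub* with gap $\epsilon(\beta+\tau)$, and $M$ *leaves* with gap $\epsilon(\alpha+\tau)$. The hub beats every leaf with probability one, and the leaves are tied with each other. We claim that for small $\epsilon$, independently of $M$, every $S$ with $u$ leaf positions and $v$ hub positions satisfies
$$\sum_{i\text{ leaf}}k\,\mathrm{KL}_S(\mathbf Q,\mathbf Q^i)\le(\alpha+\tau)u+(\beta+\tau)v=\frac{k\,r(S)}\epsilon.\tag{7}$$

This is trivial for $u=0$. Let $u\ge1$, let leaf $i$ occur $u_i$ times, and first set $\epsilon=0$. Passing from $\mathbf Q$ to $\mathbf Q^i$ changes the score of each copy of $i$ from $N-v$ to $N$. It changes the score of each copy of the hub from $N+u$ to $N+u-u_i$. By (1), the left side of (7) equals
$$u\varphi(-v/N)+\frac vN\sum_ih(u_i),\qquad h(y)=(N+u)\ln\frac{N+u}{N+u-y}-y.$$
The function $h$ is convex with $h(0)=0$, so $\sum_ih(u_i)\le h(u)=N\varphi(u/N)$. The left side of (7) is thus at most $J(u,v)\le\alpha u+\beta v$.

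The left side of (7) is continuous at $\epsilon=0$, since every score that changes is at least 1 under $\mathbf Q^i$. It depends on $S$ only through $v$ and the leaf multiplicities, and these range over a finite set of patterns determined by $k$. This proves the claim.

Summing (7) against feasible weights gives $C_k(\mathbf Q)\ge M\epsilon$. On the other hand,
$$C_2(\mathbf Q)\le\frac{M\epsilon(\alpha+\beta+2\tau)}{2\ln2}+c_{\rm hub},$$
where $c_{\rm hub}$ does not depend on $M$. Let $M\to\infty$ and then $\tau\to0$. Theorem 2 gives the reverse inequality. □

### 5.3 Effect of varying subset size k

**Theorem 10 (Strict monotonicity).** *For every instance and every $k\ge2$, $C_k(\mathbf Q)<C_{k+1}(\mathbf Q)$.*

*Proof.* Take $S\in[n]^{k+1}$, with scores $s_p$, and abbreviate $Q_{S(p),S(z)}$ to $Q_{pz}$. Delete a uniformly random position $z$ and play the remaining battle $S^{-z}$. For $p\ne z$, the probability that $z$ is deleted and $p$ wins is
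$$\frac{s_p-2Q_{pz}}{(k+1)k(k-1)}.$$
Summing over $z\ne p$ gives $P_S^{\mathbf Q}(p)$. The log-sum inequality therefore yields
$$\mathrm{KL}_S(\mathbf Q,\mathbf Q')\le\frac1{k+1}\sum_z\mathrm{KL}_{S^{-z}}(\mathbf Q,\mathbf Q').\tag{8}$$
If the two sides are finite and equal, there are numbers $t_p\ge0$ with $s_p-2Q_{pz}=t_p(s'_p-2Q'_{pz})$ for all $z\ne p$. Summing over $z$ gives $s_p=t_ps_p'$, and hence
$$Q_{pz}=t_pQ'_{pz}\quad\text{for all }z\ne p.\tag{9}$$

Let $w$ be optimal for $C_{k+1}(\mathbf Q)$. Form $\tilde w$ by splitting each $w_S$ equally among the battles $S^{-z}$. This preserves the cost. By lower semicontinuity and compactness, the left side of (4) for $\tilde w$ attains its minimum at some $\mathbf Q'\in H_i$, $i\ne a^*$. If this minimum exceeds 1, scaling $\tilde w$ down proves the theorem.

Otherwise, (8) is a finite equality for every $S$ with $w_S>0$. One such $S$ contains $i$, say at position $p$, together with an arm that beats $i$; if not, $w$ would violate (4) at $\mathbf Q^i$. Then (9) gives $t_p<1$.

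For every $z\ne p$ we have $Q'_{pz}\ge\frac12$, so $Q_{pz}<Q'_{pz}$. This means $Q_{zp}>Q'_{zp}$, and so $t_z>1$. Two distinct positions $z,z'\ne p$ now give
$$1=Q_{zz'}+Q_{z'z}=t_zQ'_{zz'}+t_{z'}Q'_{z'z}>1,$$
a contradiction. □

The next result applies to the linear-subset choice model and, more generally, to strongly stochastically transitive matrices.

**Theorem 11 (Closed form).** *If $Q_{j,i}\le Q_{a^*,i}$ for all $i,j$, then*
$$C_k(\mathbf Q)=\sum_{i\ne a^*}\frac{\Delta_i}{k\,\mathrm{kl}\big(\frac{1-2\Delta_i}k,\frac1k\big)}.$$

*Proof.* Let $\gamma(d)=U(d;1,1/N)=k\,\mathrm{kl}(\frac{1-d}k,\frac1k)$ and $b_i=\Delta_i/\gamma(2\Delta_i)$. By (5), the weights $k/\gamma(2\Delta_i)$ on the battles $(i,a^*,\dots,a^*)$ are feasible. Their cost is $\sum_ib_i$.

For the converse, fix $S$ and $q\to p$ in the notation of Theorem 3, and drop the subscripts of $d,\rho,\theta,\sigma,m$. Since $\rho\le(k-m)/N$ and $\rho\le m$, expanding both sides shows that
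$$(1+my/N)(1-y)\le(1+y/N)(1-\rho y)\quad\text{for }y\in[0,1].$$
Hence $U(d;\rho,m/N)\le\gamma(d)$.

By hypothesis, every other position contributes at least $1-2\Delta_q$ to $\sigma$. So $\theta-m/N=\theta(1-\sigma/N)\le2\Delta_q$. Also $0\le\partial U/\partial\theta\le d^2/2\le\gamma(d)$ and $d\le2\Delta_p$. Therefore
$$b_{S(p)}U(d;\rho,\theta)\le b_{S(p)}\gamma(d)(1+2\Delta_q)\le\Delta_p(1+2\Delta_q)\le\Delta_p+\Delta_q.$$
Substituting in (6) gives $\sum_ib_i\mathrm{KL}_S(\mathbf Q,\mathbf Q^i)\le r(S)$. Summing against feasible weights completes the proof. □

**Remark 3.** In Theorem 11, $C_k/C_2\to2(k-1)/k$ as the gaps tend to zero. Consistency is required over all instances, so the theorem is not a lower bound for a learner that is told the link is linear.

| $k$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\inf C_k/C_2=\lambda_k$ | 1 | 1.09 | 1.15 | 1.18 | 1.26 | 1.39 |
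| $\sup C_k/C_2=\Lambda_k$ | 1 | 2.18 | 2.86 | 3.38 | 4.24 | 5.30 |
| $\sup C_k^{BD}/C_k$ | 1 | 2.61 | 2.49 | 3.05 | 3.36 | 3.82 |

Table 1: The sharp constants, rounded to two decimals.

## 6 CONCLUSION AND FUTURE WORK

Under the pairwise-subset choice model, every additional position strictly increases the optimal coefficient of $\ln T$. For each $k$, the smallest closed interval that contains all ratios $C_k(\mathbf Q)/C_2(\mathbf Q)$ is $[\lambda_k,\Lambda_k]$.

Our instances for $\Lambda_k$ use an unbounded number of arms, and we have not determined the supremum for fixed $n$. We also leave open the sharp range of $C_{k'}/C_k$ for $3\le k<k'$, and the corresponding comparison for minimax regret.

## References

[1] A. Agarwal, N. Johnson, and S. Agarwal. Choice bandits. In *NeurIPS*, 2020.

[2] S Akash, P. Gajane, and J. Singh. Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives. *arXiv:2603.18972*, 2026.

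[3] R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. In *NIPS*, 2017.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[5] K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *arXiv:2206.02326*, 2022.

[6] P. Gajane. Adversarial multi-dueling bandits. *arXiv:2406.12475*, 2024.

[7] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

[8] J. Komiyama, J. Honda, H. Kashima, and H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. In *COLT*, 2015.

[9] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*, 2017.

[10] A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. *arXiv:2202.06694*, 2022.

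[11] A. Saha and A. Gopalan. Battle of bandits. In *UAI*, 2018.

[12] A. Saha and A. Gopalan. Combinatorial bandits with relative feedback. In *NeurIPS*, 2019.

## APPENDIX

### A Proof of Lemma 1

**Lower bound.** Let $T_S$ count the plays of $S$ up to round $T$, and fix $\mathbf Q'\in H_i^\circ$ with $i\ne a^*$. By consistency and Markov's inequality, both $\mathbb P_{\mathbf Q}(T_{S^*}<T/2)$ and $\mathbb P_{\mathbf Q'}(T_{S^*}\ge T/2)$ are at most $T^{-1+o(1)}$. The Bretagnolle–Huber inequality, $\mathbb P(A^c)+\mathbb P'(A)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$, and the chain rule give
$$\sum_{S\ne S^*}\mathbf E[T_S]\,\mathrm{KL}_S(\mathbf Q,\mathbf Q')\ge(1-o(1))\ln T.$$
Suppose $\liminf\mathbf E[R_T]/\ln T$ is finite. Choose a subsequence attaining it along which $\mathbf E[T_S]/\ln T$ converges for each $S\ne S^*$. The limits form a feasible vector whose cost is this liminf.

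**Wrong commitments.** The empirical distribution of $\nu$ independent draws from $P$ on $[k]$ takes at most $(\nu+1)^k$ values, and equals $\mu$ with probability at most $e^{-\nu\mathrm{KL}(\mu\|P)}$ [4, Section 11.1].

Suppose $\hat a\ne a^*$ in phase $\ell$. The true matrix lies in $H_{a^*}$, so admissibility implies that step 3 credits $\hat a$ with conditional probability at most $e^{-\ell}$. Thus for $a\ne a^*$, each phase multiplies $\mathbf E[e^{K_a}]$ by at most 2. Step 4 of phase $\ell$ plays $a$ at most $e^{K_a-\ell}$ times, and this has mean at most $(2/e)^\ell$. So the total expected regret of step 4 is finite.

**Cost of one phase.** Below, constants may depend on $\mathbf Q,n,k$. Let $w$ be optimal for $C_k(\mathbf Q)$ and fix $\xi>0$. The map $\mu\mapsto I(a^*,(1+\xi)w,\mu)$ is lower semicontinuous, being a minimum of a jointly lower semicontinuous function over a compact set. Hence it exceeds $1+\xi/2$ on a neighbourhood $\mathcal U$ of $P^{\mathbf Q}$.

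Position 1 of $(i,j,\dots,j)$ wins with probability $2Q_{i,j}/k$. By Hoeffding's inequality, the event $G_\ell=\{\max_{i,j}|\hat Q_{i,j}-Q_{i,j}|\le\epsilon_\ell/2\}$ fails with probability $O(e^{-c\ell^{1/4}})$ for some $c>0$. For large $\ell$, the following hold on $G_\ell$:

- We have $\hat a=a^*$ and $\mathcal B\subseteq\mathcal U$, and $P^{\hat{\mathbf Q}}$ is within $\epsilon_\ell/2$ of $P^{\mathbf Q}$.
- The vector with entries $m_\ell+\lceil(1+\xi)\ell w_S\rceil$ is admissible.
- The cost of every battle under $\hat{\mathbf Q}$ is within a factor $1+o(1)$ of its true cost.

So on $G_\ell$ the chosen vector has true cost at most $(1+\xi+o(1))\ell\,C_k(\mathbf Q)$. Since all $\nu_S\ge m_\ell$, Hoeffding's inequality also shows that step 3 then credits $a^*$, except with probability $O(e^{-c\ell^{1/4}})$.

Step 1 always costs $O(\sqrt\ell)$, and step 3 always costs $O(\ell^2)$. As $\xi$ is arbitrary, the expected regret of steps 1–3 in phase $\ell$ is at most $(1+o(1))\ell\,C_k(\mathbf Q)$.

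**Number of phases.** Let $X$ be the sum of the indices of all phases that do not credit $a^*$. The estimates above give $\mathbf E[X]<\infty$. After phase $\ell$ we have $K_{a^*}\ge\ell(\ell+1)/2-X$. So phase $\ell+1$ can begin by round $T$ only if $\ell(\ell-1)/2\le\ln T+X$.

The number $F$ of phases begun by round $T$ is therefore at most $2+\sqrt{2(\ln T+X)}$, which gives $\mathbf E[\sum_{\ell\le F}\ell]\le(1+o(1))\ln T$. The event $\{F\ge\ell\}$ is determined before phase $\ell$, and steps 1–3 use fresh observations. Summing over phases gives $\mathbf E[R_T]\le(1+o(1))C_k(\mathbf Q)\ln T$. In particular the algorithm is consistent, so the lower bound applies to it as well. □

### B Proof of Lemma 4

Let $\psi(\theta)=\varphi(\theta)/\theta=\int_0^1\ln(1+\theta y)\,dy$. This function is increasing, with $\psi(\theta)\le\theta/2$ and $\psi(1)=2\ln2-1<0.39$. Put
$$\psi_j=\psi\Big(\frac1{2j-1}\Big)=2j\ln\frac{2j}{2j-1}-1\ge\frac1{4j}.$$
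The $\psi_j$ decrease, and $\Gamma_k=N+\sum_{j=1}^N\psi_j$.

#### B.1 Two scalar inequalities

**Lemma 12.** *Let $d,\rho,\theta\in(0,1]$ and $x\in(0,1)$, and put $\delta(x)=\frac x2\ln(\frac2x-1)\in[0,1/e]$. Then:*

*(a) $U(d;\rho,\theta)\le[1+\psi(\theta)-(1-\rho)\ln2]\,g(d)$.*

*(b) $\varphi(-(1-x)d)\le(1-\delta(x))\,g(d)$.*

*Proof.* (a) With $y=\ln\frac{1+d}{1-d}$, the ratio of the derivatives of $U(d;1,\theta)$ and $2\ln2\cdot g(d)$ with respect to $d$ is
$$\frac1y\ln\Big(\frac{1-\theta}2+\frac{1+\theta}2e^y\Big).$$
The logarithm is convex in $y$ and vanishes at 0, so this ratio is nondecreasing. Both functions vanish at $d=0$, so $U(d;1,\theta)/g(d)$ is nondecreasing too. Its value at $d=1$ is $1+\psi(\theta)$. Finally, by (3),
$$U(d;1,\theta)-U(d;\rho,\theta)\ge(1-\rho)\varphi(-d)\ge(1-\rho)g(d)\ln2.$$

(b) By (2), for $d<1$,
$$\frac{g(d)-\varphi(-d)}{d^2(1-d)}=\sum_{r\ge0}d^r\Big(\frac1{r+2}-\sum_{j>r,\ j\text{ even}}\frac{\pi_j}{\ln2}\Big).$$
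We have $\pi_{2l}\le\frac1{4l+1}-\frac1{4l+5}$. So for $r\in\{2l-2,2l-1\}$ with $l\ge1$, the inner sum is at most
$$\frac1{(4l+1)\ln2}\le\frac1{2l+1}\le\frac1{r+2}.$$
All coefficients are thus nonnegative, and the constant coefficient is $\frac1{2\ln2}-\frac12>\frac15$. Hence, also for $d=1$,
$$\frac{g(d)-\varphi(-d)}{d^2}\ge\frac{1-d}5.\tag{10}$$

Next let $v=1-x/2$. The derivative of $u\mapsto\varphi(-u)$ is the convex function $-\ln(1-u)$, so Jensen's inequality gives
$$\frac{\varphi(-d)-\varphi(-(1-x)d)}{d^2}\ge x\cdot\frac{-\ln(1-vd)}d\ge\frac x2\Big[v-\ln\Big(1-d+\frac x2\Big)\Big].\tag{11}$$
The second step averages two lower bounds on $-\ln(1-vd)/d$, namely $v$ and $-\ln(1-d+x/2)$.

Apply $\ln y\le\ln\frac{5x}2+\frac{2y}{5x}-1$ at $y=1-d+x/2$, and add (10) to (11):
$$\frac{g(d)-\varphi(-(1-x)d)}{d^2}\ge\frac x2\Big[\ln\frac2x-\frac x2+\frac95-\ln5\Big]\ge\delta(x).$$
The last step uses $\ln5<\frac95$ and $\ln(1-x/2)\le-x/2$. Since $d^2\ge g(d)$, part (b) follows. □

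#### B.2 Summing the efficiencies

For $k=2$, Lemma 12(a) gives $\eta_{12}\le1+\psi(1)=\Gamma_2$. Now let $N\ge2$ and fix $p$. Write $m=m_p$ and $L=L_p$. Let $W$ be the number of positions that $p$ beats, and put $\omega=W/N$. The number of other positions tied with $p$ is $Z=N-L-W\ge m-1$. We prove
$$\sum_{q\to p}\eta_{pq}\le(N-W)(1-0.6\,\omega)+\sum_{j=1}^L\psi_j,\tag{12}$$
$$\sum_{q:\,p\to q}\eta_{pq}\le W\big(1+0.6(1-\omega)+\psi_N\big).\tag{13}$$
The right sides add up to $N+\sum_{j\le L}\psi_j+W\psi_N\le\Gamma_k$, which proves the lemma.

**Proof of (12).** We may assume $L\ge1$. Sort the scores $\sigma_{qp}$, $q\to p$, as $\sigma_1\le\dots\le\sigma_L$. Under $\mathbf Q^{S(p)}$, any $j$ of these positions collect $jm$ from the copies of $S(p)$ and $j(j-1)$ from each other. So all partial sums of the sequence $\sigma_j-(m+2j-2)$ are nonnegative. For every differentiable, convex, nonincreasing $F$, this implies the standard majorization inequality
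$$\sum_{j=1}^LF(\sigma_j)\le\sum_{j=1}^LF(m+2j-2).\tag{14}$$
Indeed, the left side minus the right side is at most $\sum_jF'(\sigma_j)(\sigma_j-m-2j+2)$. This is nonpositive by summation by parts, because $-F'(\sigma_j)$ is nonnegative and nonincreasing in $j$.

*Case $m=1$.* Apply Lemma 12(a), and then (14) with $F(\sigma)=\psi(1/\sigma)=\sigma\varphi(1/\sigma)$. Since $1-\rho_p\ge\omega$,
$$\sum_{q\to p}\eta_{pq}\le L(1-\omega\ln2)+\sum_{j\le L}\psi_j.$$
This gives (12), as $L\le N-W$ and $\ln2>0.6$.

*Case $m\ge2$.* Put $M=L+Z=N-W$, $x=Z/M\in(0,1)$ and $\delta=\delta(x)$. Then $\rho_p=(1-\omega)(1-x)$. We treat the two terms of $U$ separately. By (3) and Lemma 12(b),
$$\sum_{q\to p}\frac{\varphi(-\rho_pd_{qp})}{\rho_p\,g(d_{qp})}\le N(1-\omega)^2(1-\delta)=M(1-\omega)(1-\delta).$$
By (3), and (14) with $F(\sigma)=1/\sigma$,
$$\sum_{q\to p}\frac{\varphi(\theta_{qp}d_{qp})}{\theta_{qp}\,g(d_{qp})}\le\sum_{q\to p}\theta_{qp}\ln2\le\sum_{j=1}^L\frac{m\ln2}{m+2j-2}.$$
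Since $m\ge2$, we have $m\ln2\le\frac12+(m-1)$ and $\frac1{2(m+2j-2)}\le\frac1{4j}\le\psi_j$. Using also $m-1\le Z$, the $j$-th term is at most $\psi_j+\frac Z{Z+2j-1}$. By convexity,
$$\sum_{j=1}^L\frac Z{Z+2j-1}\le\int_0^L\frac{Z\,dy}{Z+2y}=\frac Z2\ln\Big(1+\frac{2L}Z\Big)=M\delta.$$
Altogether $\sum_{q\to p}\eta_{pq}\le M(1-\omega(1-\delta))+\sum_{j\le L}\psi_j$. This gives (12), as $1-\delta\ge1-1/e>0.6$.

**Proof of (13).** We may assume $W\ge1$. Let $A=\{q:p\to q\}$. For $q\in A$, all copies of $S(q)$ lie in $A$, so $t_q:=m_q/W\le1$. Under $\mathbf Q^{S(q)}$, every member of $A$ contributes at least 1 to the score of $p$. Hence $\sigma_{pq}\ge W$ and $\theta_{pq}\le t_q$.

The number $N(1-\rho_q)$ counts the other positions that do not beat $q$. In its sum over $q\in A$, each pair inside $A$ is counted at least once, and each pair of copies of the same arm is counted twice. Therefore
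$$\sum_{q\in A}(1-\rho_q)\ge\sum_{q\in A}\frac{(W-1)+(m_q-1)}{2N}=\sum_{q\in A}\Big(\frac{\omega(1+t_q)}2-\frac1N\Big).$$

Also $\frac{\ln2}N\le\psi_N+0.2$. For $N=2$ this follows from $\psi_2>0.15$, and for $N\ge3$ from $\psi_N\ge\frac1{4N}$. Lemma 12(a) now gives
$$\sum_{q\in A}\eta_{pq}\le\sum_{q\in A}\Big[1+\psi_N+\psi(t_q)+0.2-\frac{\ln2}2\,\omega(1+t_q)\Big].$$
It remains to check that, for $t\in(0,1]$ and $\omega\in[0,1]$,
$$\psi(t)+0.2-\frac{\ln2}2\,\omega(1+t)\le0.6(1-\omega).$$
Both sides are affine in $\omega$. At $\omega=0$ the inequality follows from $\psi(t)<0.39$. At $\omega=1$ we use $t\ge2\psi(t)$ to bound the left side by $0.39(1-\ln2)+0.2-\frac{\ln2}2<0$. □

### C Proof of Lemma 9

Put $f(0)=0$ and $f(u)=J(u,k-u)$ for $1\le u\le k$. Then $f(k)=0$ and
$$Nf(u)=u(u-1)\ln\frac{u-1}N+(k-u)(N+u)\ln\frac{N+u}N.\tag{15}$$
We first show that the sequence $f(0),\dots,f(k)$ has nonpositive second differences.

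*At $u\ge3$.* With $y=\frac{u-1}{N+u}$, differentiation gives
$$Nf''(u)=2\ln y+(1-y)\Big(2+\frac1{u-1}\Big).$$
On $[2,3]$ we have $y\le\frac25$, so this is at most $2\ln y+3(1-y)\le2\ln\frac25+\frac95<0$. On $[3,k]$ we have $y\le\frac12$, so it is at most $2\ln y+\frac52(1-y)\le-2\ln2+\frac54<0$. Thus $f$ is concave on $[2,k]$.

*At $u=2$.* The first term of (15) has second difference $6\ln2-2\ln N$. The second term has second derivative
$$-2\ln\frac{N+u}N-\frac{2u-1}{N+u}-1\le-2\ln\frac kN-1\qquad(u\ge1).$$
The total is at most $6\ln2-1-2\ln k$, which is negative for $k\ge5$. For $k=3$ the values $(f(1),f(2),f(3))$ are $(1.216,0.693,0)$ to three decimals. For $k=4$ they are $(1.151,0.970,0.575)$. Both triples have negative second difference.

*At $u=1$.* We have $f(1)=k\ln\frac kN\ge1$. Using $\ln(1+2/N)\le2/N$ and $\ln N\ge1-1/N$,
$$Nf(2)\le2N+2-\frac4N-2\ln N\le2N.$$
So $f(2)\le2f(1)$.

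By concavity, some affine function $\alpha u+\beta(k-u)$ dominates the sequence and agrees with it at $k_-$ and $k_+$. Evaluating at $u=k$ and $u=0$ gives $\alpha,\beta\ge0$. Adding the values at $k_-$ and $k_+$ gives
$$(\alpha+\beta)k=f(k_-)+f(k_+)=2\ln2\,\big[k_-g(k_+/N)+k_+g(k_-/N)\big]=\frac{2k\ln2}{\Lambda_k}.$$

This proves the lemma when $u+v=k$, and the case $v=0$ is trivial. For $u,v\ge1$, the required inequality reads
$$\frac{\varphi(-v/N)}v+\frac{\varphi(u/N)}u\le\frac\alpha v+\frac\beta u.$$
The left side is nondecreasing in $v$ and the right side is nonincreasing in $v$. So the case $v=k-u$ implies the rest. □
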